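\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Dvoretzky-Kiefer-Wolfowitz-type inequalities and bracketing bounds
from Hamming concentration alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every bounded differences inequality for a dependent sample
yields a Dvoretzky-Kiefer-Wolfowitz-type inequality, with no further assumption
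on the joint law. Suppose that all $(1/n)$-Lipschitz functions of $n$
observations in $\R^d$, under the Hamming metric, are subgaussian with parameter
$\sigma$. Then the expected uniform distance between the empirical distribution
function and its mean is at most $12\sigma\sqrt d$. Its tail has the same
exponent as the hypothesis, with a polynomial prefactor whose degree is optimal
for $d=1$. A variance bound on Lipschitz functions already gives a rate free of
logarithms, with $d$ in place of $\sqrt d$, while Hoeffding's inequality for sums
does not. Analogous results hold for all classes of sets with finite uniform
bracketing numbers, including half-spaces. In the subgaussian case, the expected
supremum is also of order $\sigma$ for bounded function classes with uniform
bracketing entropy $O(\delta^{-r})$, $r<2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X=(X_1,\ldots,X_n)$ be random elements of a measurable space $\Omega$, with
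an arbitrary joint law. A measurable $f:\Omega^n\to\R$ is \emph{$1$-Lipschitz} if
changing one coordinate changes its value by at most $1$. Taking suprema over all
such $f$, define
\[
\alpha(\eps)=\sup_f\P\big(|f(X)-\E f(X)|>n\eps\big),
\qquad
s=\sup_f\frac1n\sqrt{\var f(X)} .
\]
We say that $X$ is \emph{$\sigma$-concentrated} if
\begin{equation}\label{eq:conc}
\alpha(\eps)\le2\exp\left(-\frac{\eps^2}{2\sigma^2}\right),\qquad\eps>0 .
\end{equation}
Every sample is $\frac12$-concentrated, by Hoeffding's lemma, and
(\ref{eq:conc}) implies $s\le2\sigma$.

Many processes satisfy (\ref{eq:conc}) with $\sigma^2=K/(4n)$. One may take $K=1$
for independent variables \cite{mcd}, and $K=\|\Delta\|_2^2$ for a process with
$\eta$-mixing matrix $\Delta$ \cite{cckr} (see also \cite{kr}). For a hidden
Markov chain one may take $K=9t_{\rm mix}$, where $t_{\rm mix}$ is the mixing
time of the underlying chain \cite{paulin}. Such bounds are also known for
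stationary geometrically ergodic chains \cite{dg} and, under suitable conditions,
for Markov trees \cite{k12} and chains of unbounded memory \cite{cgt}. For more
slowly mixing chains, coupling can still give $s=O(n^{-1/2})$ \cite{cr}.

Statistical applications usually call for a uniform statement. Let
$\hat\rho=\frac1n\sum_i\delta_{X_i}$ and $\rho=\E\hat\rho$, so that $\rho$ is the
common marginal if there is one. For a class $\cF$ of measurable functions
$g:\Omega\to[0,1]$, put
\[
D_\cF=\sup_{g\in\cF}|\hat\rho(g)-\rho(g)| .
\]
Sets are identified with their indicators. To ensure measurability, we assume
throughout that $\cF$ has a countable subclass from which every member can be
obtained as the pointwise limit of a sequence.

Since $nD_\cF$ is $1$-Lipschitz, (\ref{eq:conc}) keeps $D_\cF$ close to its
expectation. The difficulty is to bound that expectation. Kontorovich and Weiss
\cite{kw} followed this plan for stationary hidden Markov chains on $\N$. They
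treated the class of singletons and the class of all subsets, and obtained what
they call a Dvoretzky-Kiefer-Wolfowitz (DKW) type inequality and a uniform
Chernoff bound. To estimate the expectation they returned to the chain and bounded
its covariances. Other treatments of dependent data likewise use a second
argument, tailored to the model.

We ask whether a second argument is needed. There is reason to expect so.
Symmetrization relies on independence. Chaining relies on the counts of small
sets having small fluctuations, whereas (\ref{eq:conc}) gives the same estimate
for every set. What remains is a union bound over a grid, and even for half-lines
this gives only $\E D_\cF=O(\sigma\sqrt{\log(1/\sigma)})$.

Nevertheless, for classes with small uniform bracketing numbers, concentration by
itself gives the optimal order $\sigma$. The reason is that suprema of the
empirical process over disjoint regions add up to a single Lipschitz function.
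Applying (\ref{eq:conc}) to many such suprema at once supplies the gain that
chaining needs.

\subsection{Main results}

The oscillation of a nonempty class $\cG$ is the function
$\omega_\cG(x)=\sup_{g\in\cG}g(x)-\inf_{g\in\cG}g(x)$. The \emph{uniform
bracketing number} $N(\delta)$ of $\cF$ is the least $N$ such that, for every
finitely supported probability measure $\nu$ on $\Omega$, the class $\cF$ can be
partitioned into at most $N$ parts $\cG$ with $\nu(\omega_\cG)\le\delta$. This is
the usual $L_1(\nu)$ bracketing number, maximized over $\nu$. It does not involve
the law of $X$. The letters $C,c$ denote positive universal constants.

\paragraph{Entropy bound.}
Our most general result is an entropy integral that is valid for every joint law.

\begin{theorem}\label{thm:main}
Let $\cF$ be a class of $[0,1]$-valued functions and let $0<\kappa<1$. There is a
constant $C_\kappa$, depending only on $\kappa$, such that every
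$\sigma$-concentrated sample satisfies
\[
\E D_\cF\le C_\kappa\min\left\{
\sigma\int_0^1\sqrt{\log(2N(u))}\,\frac{du}{u^\kappa},\quad
s\int_0^1\log(2N(u))\,\frac{du}{u^\kappa}\right\}.
\]
\end{theorem}

If $\log N(u)=O(u^{-r})$, it follows that $\E D_\cF=O(\sigma)$ for $r<2$ and
$\E D_\cF=O(s)$ for $r<1$. The range $r<2$ cannot be enlarged even for iid
samples: Lipschitz functions on the unit square have $r=2$, and for uniform
points $\E D_\cF$ is of order $\sqrt{(\log n)/n}$ \cite{akt}. We do not know
whether $\kappa=0$ is admissible.

\paragraph{Uniform Chernoff bound.}
For sets, a single bracketing number suffices, and the exponent in
(\ref{eq:conc}) is preserved exactly.

\begin{theorem}\label{thm:sets}
Let $\cC$ be a class of sets with $b:=2+\log_2N(1/32)<\infty$. Let $X$ be
$\sigma$-concentrated and put $\Lambda=\min\{\sigma\sqrt b,\,sb\}$. Then:
\begin{itemize}
\item[(a)] $\E D_\cC\le4\Lambda$;
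\item[(b)] for all $k\in\N$ and $\eps>0$,
\[
\P\left(D_\cC>\eps+\frac{8\Lambda}{\sqrt k}\right)
\le2N\!\left(\frac1{2k}\right)\alpha(\eps);
\]
\item[(c)] for all $z>0$,
\[
\P(D_\cC>z\sigma)\le\big[C(1+z^2/b)\big]^{b}\,e^{-z^2/2}.
\]
\end{itemize}
\end{theorem}

Half-spaces in $\R^d$ have $b=O(d\log(2d))$, and $b$ is finite for semialgebraic
sets of bounded complexity (Lemma~\ref{lem:half}). For half-spaces, the bound in
(a) therefore matches the iid dependence on $d$ up to a factor of order
$\sqrt{\log(2d)}$. Bounded VC dimension does not imply a bound on $b$
\cite{bkms}, and we make no claim about general VC classes.

\paragraph{DKW-type inequality.}
For $\Omega=\R^d$, let $\hat F_n(x)=\frac1n\sum_i\one_{\{X_i\le x\}}$, with the
coordinatewise order, and let $F_n=\E\hat F_n$. For iid real variables,
$\P(\|\hat F_n-F_n\|_\infty>\eps)\le2e^{-2n\eps^2}$ \cite{dkw,massart}. The
exponent agrees with that of the bounded differences inequality. This agreement
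persists under arbitrary dependence and in every dimension.

\begin{theorem}\label{thm:dkw}
Every $\sigma$-concentrated sample in $\R^d$ satisfies
\[
\E\|\hat F_n-F_n\|_\infty\le\min\{12\,\sigma\sqrt d,\ 36\,sd\}
\]
and
\[
\P\big(\|\hat F_n-F_n\|_\infty>\eps\big)\le
\left[C\left(1+\frac{\eps^2}{d\sigma^2}\right)\right]^d
\exp\left(-\frac{\eps^2}{2\sigma^2}\right),\qquad\eps>0 .
\]
\end{theorem}

For instance, a process with $\eta$-mixing matrix $\Delta$, stationary or not,
has $\E\|\hat F_n-F_n\|_\infty\le6\|\Delta\|_2\sqrt{d/n}$. A hidden Markov chain
with emissions in $\R^d$ obeys the tail bound with exponent
$2n\eps^2/(9t_{\rm mix})$. Treating time as one more coordinate gives the upper
half of the law of the iterated logarithm.

\begin{corollary}\label{cor:lil}
Let $X_1,X_2,\ldots$ take values in $\R^d$. If $(X_1,\ldots,X_n)$ is
$\sqrt{K/(4n)}$-concentrated for every $n$, then almost surely
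\[
\limsup_{n\to\infty}\sqrt{\frac{2n}{\log\log n}}\;\|\hat F_n-F_n\|_\infty
\le\sqrt K .
\]
\end{corollary}

For iid variables with a continuous distribution function, $K=1$ and equality
holds \cite{kiefer}.

\paragraph{Optimality.}
The order $\sigma\sqrt d$ in Theorem~\ref{thm:dkw} is attained by $n\ge d\ge2$
iid points drawn uniformly from the standard basis of $\R^d$, since orthants cut
out all subsets of that basis. Our last theorem shows that concentration of sums
would be too weak a hypothesis, that the prefactor has the right degree for
$d=1$, and that $sb$ cannot be replaced by $s\sqrt b$.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] For every $n\ge4$ there are exchangeable $X_1,\ldots,X_n$, each
uniform on $[0,1)$, such that
\[
\E\exp\Big(\lambda\sum_i\big(g_i(X_i)-\E g_i(X_i)\big)\Big)\le e^{n\lambda^2/4}
\]
for all $\lambda\in\R$ and all measurable $g_i:[0,1)\to[0,1]$, and yet
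$\E\|\hat F_n-F_n\|_\infty\ge\frac14\sqrt{\lfloor\log_4n\rfloor/n}$.
\item[(b)] For every sufficiently large $z$ there are $n$, $\sigma$ and a
$\sigma$-concentrated exchangeable sample in $\R$ with
$\P(\|\hat F_n-F_n\|_\infty>z\sigma)\ge c\,z^2e^{-z^2/2}$.
\item[(c)] For all integers $M\ge2$ and $n\ge(\log M)^2$ there are a sample with
$s\le n^{-1/2}$ and a class $\cC$ of $M$ sets (so that $b\le2+\log_2M$) with
$\E D_\cC\ge(\log M)/(6\sqrt n)$.
\end{itemize}
\end{theorem}

\subsection{Related work}

For independent samples, bracketing bounds are due to Dudley \cite{dudley} and
Ossiander \cite{oss}, and the multivariate DKW inequality with a nearly optimal
exponent to Kiefer \cite{kiefer}. Talagrand \cite{tal} obtained the exact exponent
with sharp polynomial prefactors by cutting the class into pieces and applying
concentration on each. We borrow that step for Theorem~\ref{thm:sets}(b).

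For dependent samples, empirical process bounds have been derived from mixing
coefficients \cite{dmr,rio}, from regeneration \cite{adam,jer}, and from
Dobrushin-type conditions \cite{dddj}. Chen, Liang and Wang \cite{clw} recently
obtained the optimal rate for all VC classes under Dobrushin's condition, using
the single-site conditional laws. Within their respective models, these works
cover classes that ours do not, and several already give the rate $n^{-1/2}$ for
distribution functions. Our contribution is that no model is needed. Closest in
spirit is the work of Bobkov and G\"otze \cite{bg}, who control $\hat F_n$ through
functional inequalities for the joint law. Their hypotheses, the Euclidean
Poincar\'e and log-Sobolev inequalities, are not comparable with
(\ref{eq:conc}), and their rates are $n^{-1/3}$ up to logarithms. We know of no
earlier derivation of a bound of order $\sigma$ from (\ref{eq:conc}) alone, even
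for half-lines.

The use of the minimax theorem and of random disjointification in
Lemma~\ref{lem:split} is modeled on the factorization theory of Nikishin, Maurey
and Pisier (see \cite{pisier}). Uniform brackets are studied in \cite{bkms,dgm},
and our bound for half-spaces comes from \cite{bkms}. For Lebesgue measure, a
bound of the form of Lemma~\ref{lem:orth} was given by Gnewuch \cite{gne}.

\section{Methods and proofs}

\subsection{Preliminaries}

\paragraph{Reduction to finite sets.}
In proving Theorem~\ref{thm:main} and Theorem~\ref{thm:sets}(a,b), we may assume
that $\cF$ is finite. Indeed, $D_\cF$ is an increasing limit of suprema over finite
subclasses, whose bracketing numbers are at most $N(\cdot)$.

We may also assume that $\Omega$ is finite. Given $\zeta>0$, partition $\Omega$
into finitely many measurable cells on which every $g\in\cF$ varies by at most
$\zeta$. Pick a point in each cell and move every $X_i$ to the point of its cell.
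This map does not increase Hamming distances, so it does not increase $\alpha$ or
$s$. Restricting $\cF$ to the chosen points does not increase $N(\cdot)$. The
variable $D_\cF$ changes by at most $2\zeta$, and we let $\zeta\to0$. For
indicators and $\zeta<1$, it does not change at all.

\paragraph{Weighted suprema.}
Put $\xi=\hat\rho-\rho$ and $\cH=\cF\cup\{1-g:g\in\cF\}$. Then
$D_\cF=\max_{g\in\cH}\xi(g)$, and the bracketing numbers of $\cH$ are at most
$2N(\cdot)$. For a weight $h:\Omega\to[0,\infty)$ and a nonempty
$\cG\subseteq\cH$, define
\[
a(h,\cG)=\E\max_{g\in\cG}\xi(hg).
\]
As a function of $h$, this is subadditive and positively homogeneous, and hence
convex. Since $\E\xi=0$, it is nonnegative, and it is unchanged if one fixed
function is subtracted from all members of $\cG$.

\paragraph{Systems.}
For $t>0$, a \emph{$t$-system of size $m$} is a list of such pairs
$(h_i,\cG_i)$, $1\le i\le m$, satisfying
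\[
\sum_{i=1}^mh_i\le1\ \text{ on }\Omega,
\qquad
\omega_{\cG_i}\le t\ \text{ on }\{h_i>0\}\ \text{ for each }i .
\]
The quantity that we shall bound is
\[
R(t)=\sup\frac1{\sqrt m}\sum_{i=1}^ma(h_i,\cG_i),
\]
where the supremum is over $t$-systems of all sizes. The single pair $(1,\cH)$
shows that $\E D_\cF\le R(1)$.

Given a $t$-system, let $\ell_i$ be the pointwise minimum of $\cG_i$. Then
\begin{equation}\label{eq:range}
0\le h_i(g-\ell_i)\le th_i,\qquad g\in\cG_i .
\end{equation}
Thus $\sum_ih_i(g_i-\ell_i)$ has values in $[0,t]$ whenever $g_i\in\cG_i$ for all
$i$. It follows that $\sum_ia(h_i,\cG_i)\le t$, and so
\begin{equation}\label{eq:apriori}
R(t)\le t .
\end{equation}

\subsection{Simultaneous maxima}

Concentration enters through the following lemma. It says that passing to a part
of each of the $m$ classes of a system costs a multiple of $\sqrt m$ in total. Let
\[
\gamma(M)=\min\left\{\sigma\sqrt{2\log(2eM)},\ 2s\lceil\log_2M\rceil\right\}.
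\]

\begin{lemma}\label{lem:max}
Let $(h_i,\cG_i)_{i\le m}$ be a $t$-system, and let $\cP_i$ be a partition of
$\cG_i$ into at most $M$ parts. Then
\[
\sum_{i=1}^ma(h_i,\cG_i)\le
\sum_{i=1}^m\max_{\cD\in\cP_i}a(h_i,\cD)+t\,\gamma(M)\sqrt m .
\]
\end{lemma}

\begin{proof}
For nonempty $\cD\subseteq\cG_i$, let
$Z_i(\cD)=\max_{g\in\cD}\xi(h_i(g-\ell_i))$, so that $\E Z_i(\cD)=a(h_i,\cD)$. By
(\ref{eq:range}), moving one observation from $x$ to $y$ changes $nZ_i(\cD)$ by an
amount in
\begin{equation}\label{eq:change}
[-th_i(x),\,th_i(y)] .
\end{equation}
We treat the two terms in the definition of $\gamma$ in turn.

The variable $\sum_iZ_i(\cG_i)$ is the maximum of the at most $M^m$ variables
$W=\sum_iZ_i(\cD_i)$ with $\cD_i\in\cP_i$. By (\ref{eq:change}) and
$\sum_ih_i\le1$, each $nW/t$ is a $1$-Lipschitz function of $X$. The union bound
gives
\[
\E\max_W(W-\E W)^2\le\int_0^\infty\min\left\{1,\,2M^me^{-u/(2t^2\sigma^2)}\right\}du
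=2t^2\sigma^2\log(2eM^m).
\]
Hence $\E\max_WW\le\max_W\E W+t\sigma\sqrt{2m\log(2eM)}$, which is the first
bound.

For the second, let $v_i$ be the largest value of $\var Z_i(\cD)$ over all
nonempty $\cD\subseteq\cG_i$, attained at $\cD_i^*$. For any signs
$\epsilon_i=\pm1$, (\ref{eq:change}) shows that
$\frac n{2t}\sum_i\epsilon_iZ_i(\cD_i^*)$ is $1$-Lipschitz. Therefore
$\var\sum_i\epsilon_iZ_i(\cD_i^*)\le4t^2s^2$. Averaging over the signs cancels the
covariances, so
\begin{equation}\label{eq:var}
\sum_iv_i\le4t^2s^2,\qquad\text{and hence}\qquad\sum_i\sqrt{v_i}\le2ts\sqrt m .
\end{equation}
If $Z'=Z_i(\cD')$ and $Z''=Z_i(\cD'')$, then
$Z_i(\cD'\cup\cD'')=\max\{Z',Z''\}$, and
\begin{align*}
\E\max\{Z',Z''\}
&\le\max\{\E Z',\E Z''\}+\tfrac12\E\big|(Z'-\E Z')-(Z''-\E Z'')\big|\\
&\le\max\{\E Z',\E Z''\}+\sqrt{v_i}.
\end{align*}
Merging the parts of $\cP_i$ in pairs produces $\cG_i$ within
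$\lceil\log_2M\rceil$ rounds. Thus
\[
a(h_i,\cG_i)\le\max_{\cD\in\cP_i}a(h_i,\cD)+\lceil\log_2M\rceil\sqrt{v_i}.
\]
Summing over $i$ and using (\ref{eq:var}) completes the proof.
\end{proof}

\subsection{Splitting a weight}

We next choose the partitions. On each part, we want the points of large
oscillation to contribute little. If no partition achieves this, we find many
subclasses that contribute a lot and whose sets of large oscillation rarely
overlap. These can be packed into a larger system.

\begin{lemma}\label{lem:split}
Let $h\ge0$, let $\cG\subseteq\cH$ be nonempty, and let $u>0$ and $k\in\N$. Write
$B(\cD)=\{x:\omega_\cD(x)>u\}$. There are a partition $\cP$ of $\cG$ into at most
$2N(u/k)$ parts, nonempty classes $\cD_1,\ldots,\cD_k\subseteq\cG$, and weights
$h_1,\ldots,h_k\ge0$ with $\sum_lh_l\le h$, such that
\[
\max_{\cD\in\cP}a(h\one_{B(\cD)},\cD)\le\frac2k\sum_{l=1}^ka(h_l,\cD_l).
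\]
\end{lemma}

\begin{proof}
Among the partitions of $\cG$ into at most $2N(u/k)$ parts, let $\cP$ minimize
the left-hand side, and let $r$ be the minimum. Call a nonempty $\cD\subseteq\cG$
\emph{heavy} if $a(h\one_{B(\cD)},\cD)\ge r$.

Let $\nu$ be any probability measure on $\Omega$. There is a partition of $\cG$
into at most $2N(u/k)$ parts $\cD$ with $\nu(\omega_\cD)\le u/k$. By Markov's
inequality, all of them satisfy $\nu(B(\cD))\le1/k$. By the minimality of $r$, one
of them is heavy. Hence
\[
\max_\nu\ \min_{\cD\text{ heavy}}\nu(B(\cD))\le\frac1k .
\]
The minimax theorem for finite games now gives a distribution $Q$ on the heavy
classes with
\[
Q\{\cD:x\in B(\cD)\}\le\frac1k\qquad\text{for all }x\in\Omega .
\]

Draw $\cD_1,\ldots,\cD_k$ independently from $Q$, and write $\E_Q$ for the
expectation over this choice. Put $B_l=B(\cD_l)$, $V=\sum_l\one_{B_l}$ and
\[
q(x)=\E_Q\,\frac1{1+\sum_{l=2}^k\one_{B_l}(x)} .
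\]
Jensen's inequality gives $q\ge1/2$. Define $h_l=h/(2qV)$ on $B_l$, and $h_l=0$
elsewhere. Then $\sum_lh_l\le h/(2q)\le h$. By independence and the choice of
$q$,
\[
\E_Q[h_l\mid\cD_l]=\tfrac12h\one_{B_l}.
\]
Since $a(\cdot,\cD_l)$ is convex and homogeneous and $\cD_l$ is heavy,
\[
\E_Q\big[a(h_l,\cD_l)\mid\cD_l\big]\ge\tfrac12a(h\one_{B_l},\cD_l)\ge\frac r2 .
\]
Some outcome of the draw therefore has $\sum_la(h_l,\cD_l)\ge kr/2$.
\end{proof}

\subsection{Proof of the entropy bound}

The two lemmas combine into a recursion for $R$.

\begin{lemma}\label{lem:rec}
For all $t>0$ and $k\in\N$,
\[
R(t)\le t\,\gamma\!\left(2N\!\left(\frac t{2k}\right)\right)+R(t/2)
+\frac2{\sqrt k}R(t).
\]
\end{lemma}

\begin{proof}
Fix a $t$-system $(h_i,\cG_i)_{i\le m}$ and put $M=2N(t/(2k))$. Apply
Lemma~\ref{lem:split} to each of its pairs with $u=t/2$. This gives partitions
$\cP_i$ with at most $M$ parts, and pairs $(h_{il},\cD_{il})$ for $l\le k$. Let
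$\cD_i\in\cP_i$ maximize $a(h_i,\cdot)$, and put
$h_i'=h_i\one_{\Omega\setminus B(\cD_i)}$. By subadditivity,
\[
a(h_i,\cD_i)\le a(h_i',\cD_i)+\frac2k\sum_{l=1}^ka(h_{il},\cD_{il}).
\]
The pairs $(h_i',\cD_i)$ form a $(t/2)$-system of size $m$. The pairs
$(h_{il},\cD_{il})$ form a $t$-system of size $km$, because $\sum_lh_{il}\le h_i$
and $\cD_{il}\subseteq\cG_i$. Lemma~\ref{lem:max} now yields
\[
\sum_ia(h_i,\cG_i)\le t\gamma(M)\sqrt m+R(t/2)\sqrt m+\frac2kR(t)\sqrt{km}.
\]
Divide by $\sqrt m$ and take the supremum over systems.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $k$, depending only on $\kappa$, so that $1-2/\sqrt k\ge2^{-\kappa}$. As
$R(t)$ is finite by (\ref{eq:apriori}), Lemma~\ref{lem:rec} can be rearranged to
\[
R(t)\le2^\kappa\big[t\gamma\big(2N(t/(2k))\big)+R(t/2)\big].
\]
We iterate this from $t=1$. The remainder after $j$ steps is
$2^{\kappa j}R(2^{-j})\le2^{-(1-\kappa)j}$, which tends to $0$. With
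$u_j=2^{-j}/(2k)$, we obtain
\[
\E D_\cF\le R(1)\le2^\kappa\sum_{j\ge0}2^{-(1-\kappa)j}\gamma(2N(u_j)).
\]
Since $N$ is nonincreasing,
\[
2^{-(1-\kappa)j}\gamma(2N(u_j))\le4k\int_{u_j/2}^{u_j}\gamma(2N(u))\,\frac{du}{u^\kappa}.
\]
The intervals of integration do not overlap, and
$\gamma(M)\le C\min\{\sigma\sqrt{\log M},\,s\log M\}$ for $M\ge2$. The theorem
follows.
\end{proof}

\subsection{Proof of the uniform Chernoff bound}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
(a) The oscillation of a class of indicators takes only the values $0$ and $1$.
In a $\frac12$-system, all members of $\cG_i$ therefore agree on $\{h_i>0\}$, and
$a(h_i,\cG_i)=0$. Thus $R(1/2)=0$. Lemma~\ref{lem:rec} with $t=1$ and $k=16$ gives
$R(1)\le2\gamma(M)$, where $M=2N(1/32)=2^{b-1}$. We have
$\lceil\log_2M\rceil\le b$ and $2\log(2eM)=2+2b\log2\le4b$. Hence
$\gamma(M)\le2\Lambda$ and
\[
\E D_\cC\le R(1)\le4\Lambda .
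\]

(b) Apply Lemma~\ref{lem:split} with $h=1$, $\cG=\cH$ and $u=1/2$. It gives a
partition of $\cH$ into at most $2N(1/(2k))$ parts, and pairs $(h_l,\cD_l)$ that
form a $1$-system of size $k$. The members of a part $\cD$ agree outside
$B(\cD)$, so
\[
\E\max_{g\in\cD}\xi(g)=a(\one_{B(\cD)},\cD)\le\frac2kR(1)\sqrt k
\le\frac{8\Lambda}{\sqrt k}.
\]
Each $n\max_{g\in\cD}\xi(g)$ is $1$-Lipschitz, and a union bound over the parts
proves (b).

(c) For all $z>0$ and $k\in\N$,
\begin{equation}\label{eq:tail}
\P(D_\cC>z\sigma)\le4N\!\left(\frac1{2k}\right)
\exp\left(-\frac{z^2}2+8z\sqrt{\frac bk}\right).
\end{equation}
If $z>8\sqrt{b/k}$, this follows from (b) with $\eps=(z-8\sqrt{b/k})\sigma$.
Otherwise the right-hand side exceeds $1$.

Take the least $j\ge1$ for which $k=32^j/2$ is at least $64z^2/b$. Then
$k\le16+2048z^2/b$ and $8z\sqrt{b/k}\le b$. By Lemma~\ref{lem:sub},
\[
N(1/(2k))\le N(1/32)^j\le2^{bj}\le(2k)^b .
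\]
The right-hand side of (\ref{eq:tail}) is thus at most $4(2ek)^be^{-z^2/2}$, which
proves (c).
\end{proof}

\noindent\emph{Remark.} Every function to which we applied concentration depends
on $X$ only through $\hat\rho$. The upper bounds therefore remain valid if $\alpha$
and $s$ are defined using only symmetric Lipschitz functions.

\subsection{Proof of the DKW-type inequality}

\begin{proof}[Proof of Theorem \ref{thm:dkw}]
Let $\cC$ be the class of orthants $\{x:x\le y\}$, $y\in\R^d$, so that
$D_\cC=\|\hat F_n-F_n\|_\infty$. Lemma~\ref{lem:orth} gives
$b\le2+d\log_2(33e)\le9d$, and the bound on the expectation follows from
Theorem~\ref{thm:sets}(a).

For the tail, use (\ref{eq:tail}) with $z=\eps/\sigma$ and
$k=\lceil576z^2/d\rceil$. Then $8z\sqrt{b/k}\le d$ and
$N(1/(2k))\le(e(2k+1))^d$. Hence
\[
\P(D_\cC>z\sigma)\le4\big[e^2(3+1152z^2/d)\big]^de^{-z^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lil}]
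The points $(X_i,i)\in\R^{d+1}$, $i\le n$, form a $\sqrt{K/(4n)}$-concentrated
sample. Applied to this sample, Theorem~\ref{thm:dkw} gives
\[
\P\left(\max_{m\le n}m\|\hat F_m-F_m\|_\infty>\frac z2\sqrt{Kn}\right)
\le[C(1+z^2)]^{d+1}e^{-z^2/2}.
\]
Fix $\lambda>1$, and take $n_j=\lceil\lambda^j\rceil$ and
$z_j=\lambda\sqrt{2\log\log n_j}$ for large $j$. The resulting probabilities are
$O(j^{-\lambda^2}(\log j)^{d+1})$, and so are summable. By the Borel-Cantelli lemma
and $n_j/n_{j-1}\to\lambda$, the upper limit is almost surely at most
$\lambda^{3/2}\sqrt K$. Let $\lambda$ decrease to $1$ along a sequence.
\end{proof}

\subsection{The concentration assumption}

We now prove Theorem~\ref{thm:sharp}. All three samples are conditionally iid. We
use the standard bounds
\begin{equation}\label{eq:mcd}
\E e^{\lambda(f-\E f)}\le\exp\Big(\frac{\lambda^2}8\sum_ic_i^2\Big),
\qquad\var f\le\frac14\sum_ic_i^2
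\end{equation}
for a function $f$ of independent variables with bounded differences $c_i$
\cite{mcd}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $L=\lfloor\log_4n\rfloor$, let $U$ be uniform on $[0,1)$, and let $\epsilon$ be
an independent fair sign. Let $I_j$ be the dyadic interval of length $2^{-j}$
containing $U$. Let $\chi_j$ equal $1$ on its left half, $-1$ on its right half,
and $0$ elsewhere. The function $w=\sum_{j=0}^{L-1}2^j\chi_j$ has integral $0$, and
$|w|\le\sqrt n$. Given $(U,\epsilon)$, draw the $X_i$ independently from the
density $1+\epsilon w/\sqrt{nL}$. Averaging over $\epsilon$ shows that each $X_i$
is uniform.

The integral $2^j\int_0^U\chi_j$ is the distance from $2^jU$ to the nearest
integer, which has mean $1/4$. Therefore
\[
\E\|\hat F_n-F_n\|_\infty\ge\E\big[\epsilon(\hat F_n(U)-U)\big]
=\frac1{\sqrt{nL}}\,\E\int_0^Uw=\frac14\sqrt{\frac Ln}.
\]

Now fix $g_1,\ldots,g_n$ and put $g=\frac1n\sum_ig_i$. The averages $M_j$ of $g$
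over $I_j$ form a $[0,1]$-valued martingale. Its squared increment
\[
e_j=(M_{j+1}-M_j)^2=\Big(2^j\int g\chi_j\Big)^2
\]
is determined by $I_j$, and
$\E[\sum_{j\le i<L}e_i\mid I_j]=\var(M_L\mid I_j)\le1/4$. Let $S=\sum_{j<L}e_j$. As
in Garsia's energy inequality \cite{garsia}, successive conditioning gives
\[
\E S^p\le p!\sum_{j_1\le\cdots\le j_p<L}\E[e_{j_1}\cdots e_{j_p}]\le p!\,4^{-p}.
\]
By the Cauchy-Schwarz inequality, $T=L^{-1/2}\int gw$ satisfies $T^2\le S$. Using
$(2p)!\ge2^p(p!)^2$, we get
\[
\E e^{u\epsilon T}\le\sum_{p\ge0}\frac{u^{2p}\,p!}{4^p(2p)!}\le e^{u^2/8},
\qquad u\in\R .
\]
Given $(U,\epsilon)$, the sum $\sum_i(g_i(X_i)-\E g_i(X_i))$ has mean
$\epsilon\sqrt n\,T$. Applying (\ref{eq:mcd}) conditionally, and then the last
display with $u=\lambda\sqrt n$, bounds its moment generating function by
$e^{n\lambda^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
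Let $m=\lceil z^2\rceil+2$ and $n=m^3$. We define two families of distributions on
$\{0,1,\ldots,m+1\}$.
\begin{itemize}
\item For $\theta\in\{-1,1\}^m$, the measure $\mu_\theta$ puts mass
$(1+\theta_j)/(3m)$ on each $j\in\{1,\ldots,m\}$. The remaining mass, which is at
least $1/3$, lies on $m+1$.
\item For $1\le k\le m$, the measure $\nu_k$ puts mass $2/(3m)$ on each of
$1,\ldots,k$ and mass $(m-k)/(3m)$ on $m+1$. The remaining mass lies on $0$.
\end{itemize}
We have $\nu_k\ge\mu_\theta$ on $\{0,\ldots,k\}$ and $\nu_k\le\mu_\theta$
elsewhere. With $S_k=\theta_1+\cdots+\theta_k$, it follows that
\begin{equation}\label{eq:tv}
\|\nu_k-\mu_\theta\|_{\rm TV}=\nu_k[0,k]-\mu_\theta[0,k]=\frac23-\frac{S_k}{3m}.
\end{equation}
Put $p=c_0e^{-m/2}$, where the universal constant $c_0$ is chosen below. Let the
random measure $\Theta$ equal each $\nu_k$ with probability $p$. With the remaining
probability $1-mp$, let $\Theta=\mu_\theta$ for a uniformly random $\theta$. Given
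$\Theta$, draw the $X_i$ independently from it. Set
\[
\tau=\frac2{3\sqrt m},\qquad\sigma=\tau\sqrt{1+1/m}.
\]

We first show that $X$ is $\sigma$-concentrated. Let $f$ be $1$-Lipschitz and put
$\psi(\mu)=(n\tau)^{-1}\int f\,d\mu^{\otimes n}$. Coupling coordinate by coordinate
gives $|\psi(\mu)-\psi(\mu')|\le\|\mu-\mu'\|_{\rm TV}/\tau$. After adding a
constant to $f$, we may assume that $\E_\theta\psi(\mu_\theta)=0$. Changing one
sign in $\theta$ changes $\psi(\mu_\theta)$ by at most $1/\sqrt m$, so
$\E_\theta e^{\lambda\psi(\mu_\theta)}\le e^{\lambda^2/8}$ by (\ref{eq:mcd}).

Let $y_k=\psi(\nu_k)$, and let $y_{(1)}\ge\cdots\ge y_{(m)}$ be these values in
decreasing order. By (\ref{eq:tv}),
\[
|y_k-\psi(\mu_\theta)|\le\sqrt m-\frac{S_k}{2\sqrt m}
\qquad\text{for all }k,\theta .
\]
Averaging over $\theta$ gives $|y_k|\le\sqrt m$. Among the indices of the $j$
largest values there are $k\le k'$ with $k'-k\ge j-1$. For these,
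\[
y_{(j)}\le\psi(\mu_\theta)+\sqrt m-\frac{\max\{S_k,S_{k'}\}}{2\sqrt m}.
\]
Khintchine's inequality gives
$\E_\theta\max\{S_k,S_{k'}\}=\frac12\E_\theta|S_{k'}-S_k|\ge\frac14\sqrt{j-1}$.
Hence $y_{(j)}\le\sqrt m-\sqrt{j-1}/(8\sqrt m)$, and for $\lambda>0$,
\[
p\sum_{k=1}^me^{\lambda y_k}\le c_0e^{\lambda^2/2}
\left[e^{-(\lambda-\sqrt m)^2/2}\sum_{j=0}^{m-1}e^{-\lambda\sqrt j/(8\sqrt m)}\right].
\]
The expression in square brackets is at most $\sum_{j\ge0}e^{-\sqrt j/16}$ if
$\lambda\ge\sqrt m/2$, and at most $me^{-m/8}$ otherwise. It is thus bounded by a
universal constant $C_0$, and we take $c_0=1/(4C_0)$. Since $e^{-3/8}<3/4$,
\[
\E e^{\lambda\psi(\Theta)}\le e^{\lambda^2/8}+\tfrac14e^{\lambda^2/2}
\le e^{\lambda^2/2},\qquad\lambda\ge1 .
\]
For large $m$ we have $|\E\psi(\Theta)|\le pm^{3/2}\le1/(4m)$ and
$1/(8n\tau^2)\le1/(4m)$. Applying (\ref{eq:mcd}) conditionally on $\Theta$, we
conclude that
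\[
\E\exp\left(\lambda\,\frac{f-\E f}{n\tau}\right)
\le\exp\left(\frac{\lambda^2}2+\frac{\lambda+\lambda^2}{4m}\right)
\le\exp\left(\frac{\lambda^2\sigma^2}{2\tau^2}\right),\qquad\lambda\ge1 .
\]
If $\eps\ge1.1\sigma$ and $m\ge5$, then $\lambda=\eps\tau/\sigma^2$ is at least
$1$. Markov's inequality with this $\lambda$, applied to $f$ and to $-f$, gives
(\ref{eq:conc}). If $\eps<1.1\sigma$, the right-hand side of (\ref{eq:conc})
exceeds $1$.

It remains to bound the deviation from below. By (\ref{eq:tv}),
$\nu_k[0,k]-F_n(k)\ge\frac23-mp$. Given $\Theta=\nu_k$, Chebyshev's inequality
shows that $\hat F_n(k)>\nu_k[0,k]-n^{-1/2}$ with probability at least $3/4$. For
large $m$,
\[
\frac23-mp-n^{-1/2}\ge\frac23\left(1-\frac1{2m}\right)\ge\sigma\sqrt{m-2}\ge z\sigma .
\]
Therefore $\P(\|\hat F_n-F_n\|_\infty>z\sigma)\ge\frac34mp\ge cz^2e^{-z^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
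Let $\theta\in\R^M$ have independent coordinates with density $\frac12e^{-|t|}$.
Given $\theta$, draw the $X_i$ independently from the Gaussian law with mean
$\theta/\sqrt n$ and identity covariance. Two such laws are at total variation
distance at most $\|\theta-\theta'\|_2/\sqrt{2\pi n}$. For a $1$-Lipschitz $f$, the
function $\phi(\theta)=\E[f\mid\theta]$ thus has Euclidean Lipschitz constant at
most $\sqrt{n/(2\pi)}$. The law of $\theta$ satisfies the Poincar\'e inequality
$\var\phi\le4\E\|\nabla\phi\|_2^2$ \cite{bl}. Together with (\ref{eq:mcd}), this
gives $\var f\le n/4+2n/\pi\le n$, so $s\le n^{-1/2}$.

Let $\cC$ consist of the $M$ sets $\{x:x_j>0\}$, each of $\rho$-measure $1/2$, and
let $\Phi$ be the standard normal distribution function. With probability at least
$1/2$, we have $\max_j|\theta_j|\ge\log M$. Also, $\Phi(u)-\frac12\ge u/3$ on
$[0,1]$. Jensen's inequality now gives
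\[
\E D_\cC\ge\E\max_j\left|\Phi(\theta_j/\sqrt n)-\tfrac12\right|
\ge\frac{\log M}{6\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Auxiliary lemmas}

For a class of sets $\cD$, the oscillation $\omega_\cD$ is the indicator of
$\partial\cD=\bigcup\cD\setminus\bigcap\cD$.

\begin{lemma}\label{lem:sub}
Every class of sets satisfies $N(\delta\delta')\le N(\delta)N(\delta')$.
\end{lemma}

\begin{proof}
Given $\nu$, partition the class into at most $N(\delta)$ parts $\cD$ with
$\nu(\partial\cD)\le\delta$. If $\nu(\partial\cD)>0$, partition $\cD$ into at most
$N(\delta')$ parts $\cD'$ with $\nu(\partial\cD'\mid\partial\cD)\le\delta'$. As
$\partial\cD'\subseteq\partial\cD$, we get $\nu(\partial\cD')\le\delta\delta'$.
\end{proof}

\begin{lemma}\label{lem:orth}
The orthants in $\R^d$ satisfy $N(1/k)\le\binom{dk+d}d\le(e(k+1))^d$ for all
$k\in\N$.
\end{lemma}

\begin{proof}
Fix a finitely supported $\nu$ and put $q=dk$. We assign to each $y\in\R^d$ a code
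$(c_1,\ldots,c_d)$ of nonnegative integers. Starting from $U_0=\R^d$, define for
$j=1,\ldots,d$
\begin{align*}
c_j&=\lfloor q\,\nu(U_{j-1}\cap\{x_j>y_j\})\rfloor,&
J_j&=\{u\in\R:\lfloor q\,\nu(U_{j-1}\cap\{x_j>u\})\rfloor=c_j\},\\
U_j&=U_{j-1}\cap\bigcup_{u\in J_j}\{x_j\le u\},&
V_j&=U_j\setminus\bigcap_{u\in J_j}\{x_j\le u\}.
\end{align*}
By induction, $J_j$, $U_j$ and $V_j$ depend on $y$ only through
$c_1,\ldots,c_j$. On the finite support of $\nu$, the union and the intersection
above each coincide with $\{x_j\le u\}$ for some $u\in J_j$. Hence
\[
\nu(U_{j-1}\setminus U_j)\ge c_j/q,\qquad\nu(V_j)\le1/q .
\]
The first inequality gives $\sum_jc_j\le q$, so there are at most $\binom{q+d}d$
codes.

Let $\cD$ be the class of orthants $\{x\le y\}$ with a given code. Since
$y_j\in J_j$ for all $j$, each of them is contained in $U_d$ and contains
$U_d\setminus\bigcup_jV_j$. Thus $\partial\cD\subseteq\bigcup_jV_j$, and
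$\nu(\partial\cD)\le d/q=1/k$.
\end{proof}

\begin{lemma}\label{lem:half}
Let $0<\delta\le1$. Half-spaces in $\R^d$ satisfy $N(\delta)\le(4d/\delta)^{Cd}$.
The sets obtained by applying a fixed Boolean function to $r$ polynomial
inequalities of degree at most $p$ in $d$ variables satisfy
$N(\delta)\le(4rq/\delta)^{Crq}$, where $q=\binom{d+p}p$.
\end{lemma}

\begin{proof}
We use the container lemma \cite[Theorem 2.6]{bkms}. For a finite $U\subset\R^d$
and $0<\eps\le1/4$, it provides $(d/\eps)^{O(d)}$ subsets of $U$, called
containers, such that the trace of every half-space on $U$ lies in a container
having at most $\eps|U|$ additional points. Group the half-spaces by their
container and the container of their complement. In each group $\cD$, the set
$\partial\cD\cap U$ lies in both containers, and so has at most $2\eps|U|$ points.

Given a finitely supported $\nu$, choose a probability measure $\nu'\ge\nu/2$ with
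rational weights and the same support. Represent each trace on that support by a
half-space whose boundary avoids the support. Replace each atom by a cluster of
distinct points, their number proportional to its $\nu'$-mass. Take the cluster so
close to the atom that none of these finitely many boundaries separates them. The
grouping above, with $\eps=\delta/4$, gives $\nu'(\partial\cD)\le\delta/2$, and
hence $\nu(\partial\cD)\le\delta$.

Finally, a polynomial inequality defines a half-space in the $q$ monomials.
Partitioning the choices for each of the $r$ inequalities at accuracy $\delta/r$
proves the second claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{adam} R. Adamczak. A tail inequality for suprema of unbounded empirical
processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.

\bibitem{akt} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings.
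\emph{Combinatorica} 4, 1984.

\bibitem{bg} S. G. Bobkov and F. G\"otze. Concentration of empirical distribution
functions with applications to non-i.i.d. models. \emph{Bernoulli} 16, 2010.

\bibitem{bl} S. G. Bobkov and M. Ledoux. Poincar\'e's inequalities and Talagrand's
concentration phenomenon for the exponential distribution. \emph{Probab. Theory
Related Fields} 107, 1997.

\bibitem{bkms} M. Braverman, G. Kol, S. Moran and R. R. Saxena. Convex set
disjointness, distributed learning of halfspaces, and LP feasibility.
arXiv:1909.03547.

\bibitem{cckr} J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig. Concentration
inequalities for random fields via coupling. \emph{Probab. Theory Related Fields}
137, 2007.

\bibitem{cgt} J.-R. Chazottes, S. Gallo and D. Takahashi. Optimal Gaussian
concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.

\bibitem{cr} J.-R. Chazottes and F. Redig. Concentration inequalities for Markov
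processes via coupling. \emph{Electron. J. Probab.} 14, 2009.

\bibitem{clw} Z. Chen, Y. Liang and X. Wang. Uniform convergence and optimal
agnostic learning under Dobrushin dependence. arXiv:2612.24970.

\bibitem{dddj} Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from
weakly dependent data under Dobrushin's condition. In \emph{COLT}, 2019.

\bibitem{dg} J. Dedecker and S. Gou\"ezel. Subgaussian concentration inequalities
for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20, 2015.

\bibitem{dmr} P. Doukhan, P. Massart and E. Rio. Invariance principles for
absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 31, 1995.

\bibitem{dudley} R. M. Dudley. Central limit theorems for empirical measures.
\emph{Ann. Probab.} 6, 1978.

\bibitem{dgm} K. Dutta, A. Ghosh and S. Moran. Uniform brackets, containers, and
combinatorial Macbeath regions. In \emph{ITCS}, 2022.

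\bibitem{dkw} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax
character of the sample distribution function and of the classical multinomial
estimator. \emph{Ann. Math. Statist.} 27, 1956.

\bibitem{garsia} A. M. Garsia. \emph{Martingale Inequalities: Seminar Notes on
Recent Progress}. Benjamin, 1973.

\bibitem{gne} M. Gnewuch. Bracketing numbers for axis-parallel boxes and
applications to geometric discrepancy. \emph{J. Complexity} 24, 2008.

\bibitem{jer} D. Jerison. A data-dependent DKW inequality for regenerative Markov
chains. arXiv:2606.30866.

\bibitem{kiefer} J. Kiefer. On large deviations of the empiric d.f. of vector
chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11,
1961.

\bibitem{k12} A. Kontorovich. Obtaining measure concentration from Markov
contraction. \emph{Markov Process. Related Fields} 18, 2012.

\bibitem{kr} L. Kontorovich and K. Ramanan. Concentration inequalities for
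dependent random variables via the martingale method. \emph{Ann. Probab.} 36, 2008.

\bibitem{kw} A. Kontorovich and R. Weiss. Uniform Chernoff and
Dvoretzky-Kiefer-Wolfowitz-type inequalities for Markov chains and related
processes. \emph{J. Appl. Probab.} 51, 2014. arXiv:1207.4678.

\bibitem{massart} P. Massart. The tight constant in the
Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{oss} M. Ossiander. A central limit theorem under metric entropy with
$L_2$ bracketing. \emph{Ann. Probab.} 15, 1987.

\bibitem{paulin} D. Paulin. Concentration inequalities for Markov chains by Marton
couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.

\bibitem{pisier} G. Pisier. Factorization of operators through $L_{p\infty}$ or
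$L_{p1}$ and non-commutative generalizations. \emph{Math. Ann.} 276, 1986.

\bibitem{rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random
Processes}. Springer, 2017.

\bibitem{tal} M. Talagrand. Sharper bounds for Gaussian and empirical processes.
\emph{Ann. Probab.} 22, 1994.

\end{thebibliography}
\end{document}
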